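# One Graph Shift per $n^2$ Workers: The Exact Cost of Convolutional Power Allocation in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is lost when the transmit powers of federated learning (FL) workers are computed by graph convolutions on the channel-state matrix of a matched-filter uplink. The server has $n$ antennas, and the number of workers $L$ grows. Suppose that the optimal policy serves a fraction $\theta$ of the workers. We prove that networks with constant input and arbitrary node-wise maps can be asymptotically optimal if and only if they may use $(\theta-o(1))L/n^2$ graph shifts. For the graph convolutional network (GCN) of Li, Perazzone, Swami, and Segarra, no depth or width suffices: in the same limit it does no better than a policy that ignores the channel. When the decoding threshold is held fixed instead, the best such GCN loses exactly one receive antenna.

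## I. Introduction

In wireless FL, an upload that fails to decode contributes nothing to the global model. When workers share a band, the success of each upload depends on the powers of all the others. Li et al. [1] therefore maximize the weighted packet success rate (PSR) over power policies. Their policy, called PDG, is a GCN with constant input whose graph is the channel-state information (CSI) matrix of a matched-filter receiver.

Following [2], they bound the loss due to the parameterization by a multiple of its approximation error, which is left as a hypothesis. They also motivate the GCN by its ability to run on any number of workers. These two points suggest a question. *How large must the network be, for $L$ workers and $n$ antennas, for that loss to vanish?*

Existing results on expressive power do not answer this. Peng, Guo, and Yang [3] exhibit channel matrices that vertex-based networks with linear processors cannot distinguish, and give necessary dimension conditions for precoding. Loukas [4] proves worst-case lower bounds on depth times width for combinatorial graph problems. Garcia Camargo, Wang, and Ribeiro [5] bound the change in a policy's output when it is moved to a larger sparse geometric graph. None of these works computes the distance to the optimal policy under a fading law, or the size at which that distance vanishes.

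Our analysis views the network as an algorithm that queries a matrix through matrix–vector products [6]. Without the transpose, even approximating a rank-one $L\times L$ matrix can require $L$ products [7]. The CSI matrix has additional structure, because its entries are inner products of rank-one projectors, scaled by the channel gains. The resulting quadratic count of measurements is familiar from covariance-based activity detection [8]. We show that this count is exact, although each node sees only one number per product and starts with no knowledge of its channel.

**Contributions.** To our knowledge, the following results are new.

i) We prove that one graph shift per $n^2$ served workers is necessary and sufficient for asymptotic optimality. The lower bound places no restriction on depth, weights, precision, or smoothness.

ii) We prove that PDG, at any size, is asymptotically no better than channel-blind allocation when a positive fraction of the workers can be served.

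iii) For a fixed decoding threshold, we compute the exact limiting performance of PDG. It equals the optimum with $n-1$ antennas.

**Paper outline.** Section II describes the model, and Section III states the problem. Section IV develops the tools and gives the two main theorems. Section V evaluates the losses and describes remedies, and Section VI concludes. Longer proofs are in the appendices.

**Notation.** The Hermitian $n\times n$ matrices form a real space $\mathbb H$ of dimension $r=n^2$, with $\langle A,B\rangle=\operatorname{tr}AB$. Its rank-one projectors form the compact connected manifold $\mathcal V=\{U:U^2=U,\ \operatorname{tr}U=1\}$. We write $I(\cdot\,;\cdot)$ for mutual information and $\iota$ for a uniformly random worker, independent of everything else. We put $\operatorname{sig}(z)=1/(1+e^{-z})$ and $\phi(x)=e^{-1/x}$, with $\phi(0)=0$. All maps are Borel.

## II. System Model

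### A. Matched-Filter Uplink

Fix $n\ge2$. Worker $i$ has channel $\mathbf h_i\in\mathbb C^n$, and $\sigma^2$ is the noise power. The worker's *gain* is $\alpha_i=\|\mathbf h_i\|^2/\sigma^2$, and its *direction* is $U_i=\mathbf h_i\mathbf h_i^H/\|\mathbf h_i\|^2\in\mathcal V$. The CSI matrix of [1] can be written as
$$H_{ij}=G_{ij}\alpha_j,\qquad G_{ij}=\langle U_i,U_j\rangle .$$
For powers $p_i\in[0,P_{\max}]$ and a waterfall threshold $m>0$,
$$\mathrm{SINR}_i=\frac{\alpha_ip_i}{1+\sum_{j\ne i}G_{ij}\alpha_jp_j},\qquad \mathrm{PSR}_i=e^{-m/\mathrm{SINR}_i}.$$
We make two assumptions throughout.

(AS1) The directions are i.i.d. uniform on $\mathcal V$ and independent of the gains.

(AS2) The gains are i.i.d. copies of a variable $\alpha>0$ with bounded density and finite variance.

Rayleigh fading satisfies both, with or without log-normal shadowing. By rescaling $P_{\max}$, we take $\mathbb E\alpha=1$. The degrees $d_i=\sum_jH_{ij}$ equal $\langle U_i,M\rangle$, where $M=\sum_j\alpha_jU_j$. The law of large numbers gives
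$$\max_i|nd_i/L-1|\to0\quad\text{almost surely.}\tag{1}$$

### B. Convolutional Power Policies

Let $\hat H_{ij}=H_{ij}/\sqrt{d_id_j}$. A *graph shift* multiplies one vector by $\hat{\mathbf H}$. It has the form
$$(\hat{\mathbf H}\mathbf z)_i=\frac{\langle U_i,X\rangle}{\sqrt{d_i}},\qquad X=\sum_j\frac{\alpha_jz_j}{\sqrt{d_j}}\,U_j .\tag{2}$$

A *network with $W$ shifts* consists of maps $f_1,\dots,f_{W+1}$ shared by all workers. It computes
$$z_i^{(t)}=f_t\big(y_i^{(1)},\dots,y_i^{(t-1)}\big),\qquad \mathbf y^{(t)}=\hat{\mathbf H}\mathbf z^{(t)},\qquad t=1,\dots,W,$$
and outputs $p_i=f_{W+1}(y_i^{(1)},\dots,y_i^{(W)})\in[0,P_{\max}]$. We say that worker $i$ *sends* $z_i^{(t)}$ and *receives* $y_i^{(t)}$. The maps may depend on $L$, $m$, and the fading law.

This class covers constant-input GCNs with biases, skip connections, polynomial filters, and node-wise perceptrons. A layer that aggregates $w$ features uses $w$ shifts. The class does not cover architectures that read individual entries of $\mathbf H$.

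*PDG* is the special case defined in [1]:
$$\mathbf Z^{(0)}=P_{\max}\mathbf 1,\qquad \mathbf Z^{(t)}=\varphi_t\big(\hat{\mathbf H}\mathbf Z^{(t-1)}\boldsymbol\Theta^{(t)}\big).$$
Its hidden activations are exponential linear units (ELUs), and its last activation is $P_{\max}\operatorname{sig}$. We allow it any depth and widths.

## III. Problem Formulation

We study the problem of [1] with equal worker weights and with the rate and energy requirements set to zero. The value of a policy is then the expected fraction of delivered models,
$$F=\frac1L\sum_i\mathbb E[\mathrm{PSR}_i].$$
Our upper bounds on $F$ remain valid under any additional constraints.

**Problem 1.** Let $F_L^\star$, $F_L(W)$, and $F_L^{\rm PDG}$ be the suprema of $F$ over all policies, over networks with $W$ shifts, and over PDG networks. Compare these quantities as $L\to\infty$.

The relevant scaling follows from the user-capacity inequality of [12]. Put
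$$N=\mathbf I+\sum_j\alpha_jp_jU_j,\qquad \nu_i=\frac{\alpha_ip_i}{\langle U_i,N\rangle}=\frac{\mathrm{SINR}_i}{1+\mathrm{SINR}_i}.$$
By Cauchy–Schwarz, $1/\langle U_i,N\rangle\le\langle U_i,N^{-1}\rangle$. Hence
$$\sum_i\nu_i\le\operatorname{tr}\big(N^{-1}(N-\mathbf I)\big)\le n,\qquad \mathrm{PSR}_i=e^m\phi(\nu_i/m).\tag{3}$$
Since $\phi(x)\le x/e$, the total PSR is at most $ne^{m-1}/m$. We consider two regimes.

**Fixed threshold.** Here $m$ is constant, so the expected number of deliveries stays bounded. Let $C_n$ be the supremum of $\sum_i\mathrm{PSR}_i$ over all finite sets of workers, all channels in $\mathbb C^n$, and all powers. Adding a strong worker in an orthogonal direction shows that $C_n\ge C_{n-1}+1$.

**Fixed load.** Here $m=\ell n/L$ for a constant $\ell>0$. This is the scale on which a positive fraction of the workers can be heard. Define
$$\theta=\min(1,1/\ell),\qquad x^\star=\frac1{\theta\ell},\qquad V^\star=\theta\,\phi(x^\star),$$
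$$V_0=\sup\{\mathbb E\phi(\alpha T):\ T\ge0\text{ independent of }\alpha,\ \mathbb ET\le1/\ell\}.$$
We will see that $V^\star$ is attained by serving a fraction $\theta$ of the workers at equal received power. The *blind value* $V_0$ is attained by drawing powers independently of the channel.

## IV. Methods

### A. What Graph Shifts Reveal About the Gains

At fixed load, put $T_i=p_i/(m\langle U_i,N\rangle)$, so that $\alpha_iT_i=\nu_i/m$.

**Lemma 1.** For any sequence of policies, every subsequence has a further subsequence along which $(\alpha_\iota,T_\iota)$ converges in law to a pair $(\alpha,T)$ and
$$F\to\mathbb E\phi(\alpha T)\le V^\star.$$
Equality forces $\alpha T=x^\star$ with probability $\theta$, and $T=0$ otherwise. Moreover, the supremum defining $V_0$ is attained, and $V_0<V^\star$.

*Proof.* By (3), $\mathbb E[\alpha_\iota T_\iota]\le1/\ell$. As $\alpha_\iota$ is positive and has a fixed law, the pairs are tight. Any limit satisfies $\mathbb E[\alpha T]\le1/\ell$ by Fatou's lemma. The value converges because $\phi$ is bounded and continuous and $m\to0$.

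The function $\phi$ is convex on $[0,1/2]$ and strictly concave on $[1/2,\infty)$. Its tangent at $x^\star\ge1$ has intercept $\phi(x^\star)(1-1/x^\star)\ge0$. The tangent therefore dominates $\phi$. It touches $\phi$ only at $x^\star$ and, if $x^\star=1$, at $0$. Its slope is positive, and its value at $1/\ell$ is $V^\star$. Taking expectations gives the bound and the equality case.

Tightness and Fatou's lemma also give a maximizer for $V_0$. For independent $T$, the product $\alpha T$ has no positive atom, so equality with $V^\star$ is impossible. ∎

An optimal policy must therefore know the gains of $\theta L$ workers accurately. The next lemma limits how much can be known.

**Lemma 2.** Let $\Omega$ be independent of $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_L)$. Consider $k<L$ measurements $v_t=\mathbf a_t^\top\boldsymbol\alpha$, where $\mathbf a_t$ is a function of $(\Omega,v_1,\dots,v_{t-1})$. Partition $(0,\infty)$ into $J$ intervals of equal probability, and let $[\alpha]_J$ be the interval containing $\alpha$. Then
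$$\sum_{i=1}^L I\big([\alpha_i]_J;\Omega,\mathbf v\big)\le k\log J+\frac k2\log\frac{c_0L}{k},$$
where $c_0$ depends only on the law of $\alpha$.

*Proof.* See Appendix A. ∎

### B. Recovering $n^2$ Gains per Shift

In a *labelled* network, each worker also holds an independent uniform label in $[0,1]$, which all its maps may read. Labels supply private randomness.

**Lemma 3.** Fix $0<\rho\le1$, and let each worker use its label to become a *participant* with probability $\rho$. There are labelled networks with $\rho L/n^2+o(L)$ shifts in which each participant computes an estimate $\hat\alpha_i$ of its gain. Given that $\iota$ participates, $\hat\alpha_\iota-\alpha_\iota\to0$ in probability.

*Proof.* See Appendix B. ∎

Neither labels nor irregular maps are needed in the end.

**Lemma 4.** Let $L\ge2$. The entries of $\mathbf s=\hat{\mathbf H}\mathbf 1$ are almost surely linearly independent over $\mathbb Q$. The value of any labelled network with $W$ shifts can be approached by unlabelled networks with $W+1$ shifts. Their maps can be taken to be perceptrons with one hidden layer, the output being clipped to $[0,P_{\max}]$.

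*Proof.* See Appendix C. ∎

### C. Optimality Analysis

**Theorem 1.** At fixed load, $F_L^\star\to V^\star$. Suppose that $W=W_L\ge1$ and $Wn^2/L\to\rho\in[0,\infty]$.

(a) If $\rho\ge\theta$, then $F_L(W)\to V^\star$.

(b) If $0<\rho<\theta$, then
$$V_0+\frac\rho\theta(V^\star-V_0)\le\liminf F_L(W)\le\limsup F_L(W)<V^\star .$$

(c) If $\rho=0$, then $F_L(W)\to V_0$.

*Proof.* *Upper bounds.* Lemma 1 gives $\limsup F_L^\star\le V^\star$. Let $\rho<\theta$. Choose networks along a subsequence whose values tend to $\limsup F_L(W)$, and a limit pair $(\alpha,T)$ as in Lemma 1.

Let $\Omega$ be the list of all directions. Given $\Omega$, we can simulate the network by adaptive linear measurements of $\boldsymbol\alpha$:

- The $r$ coordinates of $M$ determine all degrees.
- At each shift, the vector $\mathbf z$ is already known. The $r$ coordinates of $X$ in (2) are linear in $\boldsymbol\alpha$ and determine the result.
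- Once the powers are known, $r$ further measurements determine $N$.

Thus every $T_i$ is a function of $\Omega$ and $k=(W+2)r$ measurements, where $k/L\to\rho$. Since $\alpha_\iota$ is independent of $\iota$,
$$I([\alpha_\iota]_J;T_\iota)\le\frac1L\sum_iI([\alpha_i]_J;T_i).$$
The quantizer is almost surely continuous at $\alpha$, and mutual information is lower semicontinuous under weak convergence. Lemma 2 therefore gives, for every $J$,
$$I([\alpha]_J;T)\le\rho\log J+\frac\rho2\log\frac{c_0}\rho .\tag{4}$$

If $\rho=0$, the right side is zero. Then $T$ is independent of $\alpha$, and the limiting value is at most $V_0$.

Suppose instead that the limiting value is $V^\star$. By Lemma 1, $T$ determines $\alpha$ on the event $\{T>0\}$, which has probability $\theta$. Hence $I([\alpha]_J;T)\ge\theta\log J$. For large $J$, this contradicts (4).

*Lower bounds.* Take $\rho'=0$ if $\rho=0$, and any $0<\rho'<\min(\rho,\theta)$ otherwise. Fix a cap $K$. Use the labels to split the workers into three classes, with probabilities
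$$\rho',\qquad \rho'/\theta-\rho',\qquad 1-\rho'/\theta.$$
In these classes, respectively, put
$$\tau_i=\min(K,x^\star/\alpha_i),\qquad \tau_i=0,\qquad \tau_i=\min(K,T_i^0).$$
Here $T_i^0$ is drawn from a law attaining $V_0$. Then $\mathbb E[\alpha_i\tau_i]\le1/\ell$.

The first class runs the network of Lemma 3 and sets $\hat\tau_i=x^\star/\max(\hat\alpha_i,x^\star/K)$. The other workers set $\hat\tau_i=\tau_i$. Everyone uses the power $p_i=P_{\max}\hat\tau_i/K$.

By boundedness and Lemma 3, $\mathbb E[\alpha_\iota|\hat\tau_\iota-\tau_\iota|]\to0$. The law of large numbers then gives
$$\frac1L\sum_j\alpha_j\hat\tau_jU_j\to\frac{\mathbb E[\alpha_1\tau_1]}{n}\,\mathbf I$$
in probability. Consequently,
$$\frac m{\mathrm{SINR}_\iota}\le\frac{1+o_P(1)}{\alpha_\iota\hat\tau_\iota},$$
and so $\liminf F\ge\mathbb E\phi(\alpha_1\tau_1)$.

Lemma 4 removes the labels, and the number of shifts is at most $W$ for large $L$. Letting $K\to\infty$ gives
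$$\liminf F_L(W)\ge\frac{\rho'}\theta V^\star+\Big(1-\frac{\rho'}\theta\Big)V_0 .$$
Letting $\rho'$ tend to $\min(\rho,\theta)$ proves all the lower bounds, including the one for $F_L^\star$. ∎

The networks of Theorem 1 end with a node-wise map of everything received. PDG instead ends with a single shift followed by a fixed activation. By (2), whatever its earlier layers compute, its output is
$$p_i=P_{\max}\operatorname{sig}\Big(\langle U_i,X\rangle\big/\sqrt{\langle U_i,M\rangle}\Big)\tag{5}$$
for some channel-dependent $X\in\mathbb H$. Increasing the size cannot remove this restriction.

**Theorem 2.** With depth and widths unrestricted, the following hold.

(a) At fixed load, $\limsup F_L^{\rm PDG}\le V_0$.

(b) At a fixed threshold, suppose that the gain density is positive on $(0,\infty)$. Then
$$L\,F_L^\star\to C_n,\qquad L\,F_L^{\rm PDG}\to C_{n-1}.$$
Four layers suffice for the second limit.

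*Proof.* (a) By (5), $T_i=g(U_i)$, where
$$g(U)=c\,\operatorname{sig}\Big(\langle U,X\rangle\big/\sqrt{\langle U,M\rangle}\Big)\Big/\langle U,N\rangle,\qquad c=P_{\max}/m.$$
Consider the sets $\{(U,a):g(U)\le t,\ a\le a_0\}$, with parameters $c,X,M,N,t,a_0$. They are defined by one first-order formula over the real exponential field. Any such family has finite Vapnik–Chervonenkis (VC) dimension [13], [14], and here that dimension depends only on $n$.

By the VC theorem, the empirical law of the pairs $(U_i,\alpha_i)$ converges to their product law uniformly over these sets. Uniformity allows the parameters to depend on the sample. Hence
$$\mathbb P(T_\iota\le t,\ \alpha_\iota\le a_0)-\mathbb P(T_\iota\le t)\,\mathbb P(\alpha\le a_0)\to0 .$$
Every limit pair in Lemma 1 is therefore independent, and its value is at most $V_0$.

(b) See Appendix D. ∎

Part (b) has a geometric explanation. A quadratic form that switches off almost all of many random directions must be nearly negative semidefinite. The workers that it leaves on then lie near its kernel, which is contained in a hyperplane.

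## V. Examples and Design Consequences

**Shadowing.** Suppose that $\alpha$ has an independent log-normal factor whose logarithm has standard deviation $\varsigma$. The function $\psi(y)=e^{-y}\phi(e^y)$ integrates to one, and
$$\mathbb E\phi(\alpha t)=t\,\mathbb E[\alpha\,\psi(\log\alpha+\log t)].$$
Under the law weighted by $\alpha$, the variable $\log\alpha$ still has an independent Gaussian summand of variance $\varsigma^2$. Its density is thus at most $1/(\varsigma\sqrt{2\pi})$. For $\ell\ge1$, it follows that
$$\frac{V_0}{V^\star}\le\frac e{\varsigma\sqrt{2\pi}} .$$
With 8 dB shadowing, this ratio is below $0.59$. In the limit, PDG then loses at least 41% of the deliveries of the optimal policy. So does every network with $o(L)$ shifts.

**One antenna.** If $m\ge1$, then $\mathrm{PSR}_i\le e^{1-1/\nu_i}\le\nu_i$, so $C_n=n$. If $1/m$ is an integer, place $1/m$ equally strong workers on each of $n$ orthogonal directions. Letting their gains grow shows that $C_n=ne^{m-1}/m$. In both cases, $F_L^{\rm PDG}/F_L^\star\to1-1/n$.

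**A simple estimator.** Lemma 3 uses high-precision messages and is a statement about expressive power. The order $L/n^2$ is already reached by the diagonal estimator of [15], which needs one layer. For independent random sign vectors $\boldsymbol\epsilon_t$, put
$$\hat\alpha_i=\frac{L}{nW}\sum_{t=1}^W\epsilon_{t,i}\,(\hat{\mathbf H}\boldsymbol\epsilon_t)_i .$$
Given the channel, (1) shows that its mean is $(1+o(1))\alpha_i$ and its variance is $(1+o(1))W^{-1}\sum_{j\ne i}G_{ij}^2\alpha_j^2$. Since $\mathbb EG_{ij}^2=2/(n^2+n)$, the variance is asymptotically at most $2\mathbb E[\alpha^2]/\rho$.

**Remedies.** At fixed load, the size requirement disappears if $H_{ii}=\alpha_i$ is supplied as a node feature. One shift by the transpose also suffices, because $(\hat{\mathbf H}^\top\mathbf 1)_i/\alpha_i\to1$. Either change needs a node-wise output stage, since the proof of Theorem 2(a) uses only (5).

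The experiments in [1] have $n=10$ and $L\le32<n^2$. They lie outside the regime in which these obstructions apply.

## VI. Conclusion

We found the exact number of graph shifts that constant-input networks need for asymptotically optimal power allocation on a matched-filter uplink. It is the number of served workers divided by $n^2$. We also showed that the output layer of PDG causes a loss that no increase in size removes, and that at a fixed threshold this loss is exactly one antenna.

The exact value for $0<\rho<\theta$ remains open. So does the threshold under unequal weights or active rate and energy requirements.

## Appendix A. Proof of Lemma 2

We combine an entropy comparison with Ball's slicing argument [10]. Livshyts, Paouris, and Pivovarov [11] extended that argument to fixed marginals of product densities. We apply it to adaptively chosen slices.

We use the geometric Brascamp–Lieb inequality [10]. Let $\mathbf w_i$ be unit vectors in a Euclidean space $E$, and let $c_i>0$ satisfy $\sum_ic_i\mathbf w_i\mathbf w_i^\top=\mathbf I_E$. Then, for integrable $g_i\ge0$,
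$$\int_E\prod_ig_i(\mathbf w_i^\top\mathbf x)^{c_i}\,d\mathbf x\le\prod_i\Big(\int g_i\Big)^{c_i}.$$

Let $q_1,\dots,q_L$ be probability densities bounded by $B$. Let $E\subset\mathbb R^L$ be a subspace of codimension $k$. Write the projection of the $i$th coordinate vector onto $E$ as $\sqrt{c_i}\,\mathbf w_i$. Then $0\le c_i\le1$ and $\sum_i(1-c_i)=k$.

Fix $\mathbf b\in\mathbb R^L$. Use $q_i\le B^{1-c_i}q_i^{c_i}$, and apply the inequality to $g_i(t)=q_i(b_i+\sqrt{c_i}\,t)$ for the indices with $c_i>0$. Since $-c\log c\le1-c$, this gives
$$\int_{\mathbf b+E}\prod_iq_i(x_i)\,d\mathbf x\le B^k\prod_{c_i>0}c_i^{-c_i/2}\le(\sqrt e\,B)^k.\tag{6}$$

Now condition on $\Omega$. By Gram–Schmidt, we may assume that the $\mathbf a_t$ are orthonormal along every history. A redundant measurement is replaced by a new one, which can only add information. We also center the measurements, so that $v_t=\mathbf a_t^\top(\boldsymbol\alpha-\mathbf 1)$.

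Bessel's inequality holds along every history, so $\mathbb E\|\mathbf v\|^2\le L\operatorname{Var}\alpha$. The Gaussian bound on differential entropy gives
$$h(\mathbf v)\le\frac k2\log\frac{2\pi eL\operatorname{Var}\alpha}{k}.$$

Let $B_0$ bound the density of $\alpha$, and put $\boldsymbol\beta=([\alpha_i]_J)_i$. Given $\boldsymbol\beta$, the gains are independent, with densities at most $JB_0$.

The gain vectors that produce a given history $\mathbf v$ form an affine subspace of codimension $k$. Apply Fubini's theorem first along $\mathbf a_1$, then along $\mathbf a_2(v_1)$ within each slice, and so on. This shows that the conditional density of $\mathbf v$ is the integral of the product density over that subspace. By (6),
$$h(\mathbf v\mid\boldsymbol\beta)\ge-k\log(\sqrt e\,JB_0).$$

The coordinates of $\boldsymbol\beta$ are independent, so
$$\sum_iI(\beta_i;\mathbf v)\le I(\boldsymbol\beta;\mathbf v)=h(\mathbf v)-h(\mathbf v\mid\boldsymbol\beta).$$
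Averaging over $\Omega$ proves the lemma with $c_0=2\pi e^2B_0^2\operatorname{Var}\alpha$. ∎

## Appendix B. Proof of Lemma 3

We first spend $o(L)$ shifts so that a few workers can jointly read all $r$ coordinates of each later shift. We then use these coordinates to carry a sparse code. Throughout, all entries of $\hat{\mathbf H}$ are positive almost surely.

**Step 1: Anchors.** Put $R=\binom{r+2}{2}$, the dimension of the space of polynomials of degree at most two on $\mathbb H$. Use $\lceil L^{3/4}\rceil$ pilot shifts. Each worker selects any given pilot with probability $L^{-3/2}$, and selects none with the remaining probability. It sends $1$ on its selected pilot and $0$ otherwise.

About $L^{1/4}$ workers select a pilot, and the probability of any collision is $O(L^{-1/4})$. With probability tending to one, there is no collision and at least $R$ pilots are used. We work on this event, which depends only on the labels.

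Everyone sees which pilots are used. Call the owners of the first $R$ used pilots *anchors*, and call the first anchor $o$. Each worker $i$ now knows $\hat H_{ia}$ for every anchor $a$.

If anchor $a$ alone sends a number, every worker recovers it by division. A Borel injection encodes any finite list of reals as one real. An anchor can therefore broadcast such a list in one shift. Using $R$ shifts, the anchors publish their $R\times R$ submatrix of $\hat{\mathbf H}$.

**Step 2: Directions.** For anchors $a,b$, each worker $i$ can compute
$$G_{ab}=\sqrt{\frac{\hat H_{ab}\hat H_{ba}}{\hat H_{aa}\hat H_{bb}}},\qquad \frac{\hat H_{ia}G_{oa}}{\hat H_{oa}}=\langle\gamma_iU_i,U_a\rangle,\tag{7}$$
where $\gamma_i=\sqrt{d_o/d_i}$. By a common Borel rule, the workers choose $\tilde U_a\in\mathcal V$ with Gram matrix $(G_{ab})$. Such a rule exists because a continuous surjection between compact metric spaces has a Borel section.

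Almost surely, every polynomial of degree at most two that vanishes at all anchor directions vanishes on $\mathcal V$. Indeed, a nonzero analytic function on $\mathcal V$ has a null zero set. Each new random point therefore lowers the dimension of the space of restrictions that vanish at the earlier points, until that space is zero.

In particular, the $U_a$ span $\mathbb H$. Hence there is an orthogonal map $O$ of $\mathbb H$ with $OU_a=\tilde U_a$. The polynomials $(OU)^2-OU$ and $\operatorname{tr}(OU)-1$ vanish at the anchors, so $O\mathcal V\subseteq\mathcal V$.

An isometry of a compact metric space into itself is onto. Thus $O$ preserves the normalized Hausdorff measure on $\mathcal V$, which is the uniform law. Moreover, $O$ depends only on the anchor directions. We may therefore rename $OU_i$ as $U_i$. This changes neither $\mathbf H$ nor the conditional law of the non-anchor channels.

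The anchor directions are now public. From (7), worker $i$ recovers $\gamma_iU_i$. Taking the trace gives $\gamma_i$, and hence $U_i$.

**Step 3: Matrix-valued sums.** If each worker $j$ sends $z_j/\gamma_j$, then anchor $a$ receives
$$\frac{\gamma_a}{d_o}\Big\langle U_a,\sum_j\alpha_jz_jU_j\Big\rangle .$$
After any number of such shifts, $R$ broadcasts publish everything that the anchors received. For each of those shifts, all workers then know
$$\kappa\sum_j\alpha_jz_jU_j,\qquad\kappa=\frac{L}{nd_o}.\tag{8}$$
By (1), $\kappa\to1$.

**Step 4: The code.** We use a principle from analog compression [9]: a sparse vector with continuously distributed nonzero entries is identified by one more generic measurement than its sparsity.

Fix $\eta>0$ and integers $k$ and $Q\ge kr$. Put
$$\mu=\frac{kr}{1+\eta},\qquad B=\lceil\rho L/\mu\rceil.$$
Partition $\mathcal V$ into $QB$ cells of equal measure whose diameters tend to zero as $L\to\infty$. Such partitions exist on every compact connected Riemannian manifold [16].

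Group the cells at random into $B$ blocks of $Q$ cells. For each cell $c$, independently draw a uniform point $V_c$ of the cell and a standard Gaussian vector $\mathbf w_c\in\mathbb R^k$. This codebook is built into the shared maps.

Each block gets $k$ shifts. A non-anchor participant whose direction lies in cell $c$ uses the entries of $\mathbf w_c$ as its values $z_j$ during the shifts of that cell's block. All other values are zero. By (8), everyone learns, for each block,
$$Z=\kappa\sum_{j\text{ in the block}}\alpha_j\,\mathbf w_{c(j)}\otimes U_j\ \in\ \mathbb R^k\otimes\mathbb H .$$

Put $A_c=\mathbf w_c\otimes V_c$. The decoder minimizes $\|Z-\sum_c\hat x_cA_c\|$ over vectors $\hat{\mathbf x}\in\mathbb R^Q$ with fewer than $kr$ nonzero entries. A participant in cell $c$ outputs $\hat\alpha_j=\hat x_c$.

**Step 5: Error probability.** Condition on $\iota$ being a non-anchor participant, and consider its block. Let $x_c$ be the total gain of the non-anchor participants in cell $c$. As $L\to\infty$:

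- The $Q$ points $V_c$ converge in law to independent uniform points.
- Independently, the numbers of other participants in the cells converge to independent Poisson variables of mean $\mu/Q$.
- The difference $Z-\sum_cx_cA_c$ tends to zero in probability.

In the limit, any $kr$ of the tensors $A_c$ are almost surely linearly independent. To see this, note that their determinant is analytic and is nonzero at a product basis.

Let $S_0$ be the support of $\mathbf x$, and suppose that $|S_0|<kr$. Consider a set $S$ of fewer than $kr$ cells that omits some $c\in S_0$. Then $A_c$ lies outside the span of the tensors indexed by $S$. Given everything else, at most one value of $x_c$ puts $\sum_{c'}x_{c'}A_{c'}$ in that span. This event has probability zero.

Near almost every such limit point, the decoder therefore selects a set containing $S_0$. Its least-squares solution on that set tends to $\mathbf x$. Also, $x_{c(\iota)}=\alpha_\iota$ when $\iota$ is alone in its cell. The continuous mapping theorem gives, for every $\epsilon>0$,
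$$\limsup_L\mathbb P(|\hat\alpha_\iota-\alpha_\iota|>\epsilon)\le\mathbb P\big(\mathrm{Poisson}(\mu)\ge kr-1\big)+\frac\mu Q .$$

The right side is made arbitrarily small by taking first $k$ and then $Q$ large. The total number of shifts is
$$\lceil L^{3/4}\rceil+2R+kB=(1+\eta)\frac{\rho L}{r}+o(L).$$
For each $L$, fix a codebook for which $\mathbb E\min(1,|\hat\alpha_\iota-\alpha_\iota|)$ is at most its average over codebooks. A diagonal choice of $\eta\to0$, $k$, and $Q$ completes the proof. ∎

## Appendix C. Proof of Lemma 4

**Rational independence.** Each $s_i$ is positive and analytic on the connected manifold $(\mathcal V\times(0,\infty))^L$. A nonzero integer relation $\sum_ik_is_i=0$ that holds with positive probability must therefore hold identically.

By positivity, the $k_i$ are not all equal. Exchanging two workers with different coefficients and subtracting gives $s_i\equiv s_j$. By symmetry, $\hat{\mathbf H}\mathbf 1$ is then always proportional to $\mathbf 1$.

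But $(\sqrt{d_i})_i$ is also a positive eigenvector of $\hat{\mathbf H}$. Whenever all $G_{ij}>0$, the Perron–Frobenius theorem would force equal degrees. This fails when $G_{12}<1$ and $\alpha_1$ is large. There are countably many integer relations, so almost surely none holds.

**Perceptrons.** Perceptrons with one sigmoidal hidden layer approximate every Borel function in probability, under any input law [17]. Replace the maps one at a time, from $f_{W+1}$ down to $f_1$.

When $f_t$ is replaced, the law of its input is unchanged, and all later maps are already continuous. For each channel and choice of labels, the objective is then a bounded continuous function of the outputs of $f_t$. Each replacement can thus change $F$ by arbitrarily little.

**Labels.** First make the maps continuous as above. Spend one shift to compute $\mathbf s$, and use the fractional part of $as_i$ as the label of worker $i$.

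By the Kronecker–Weyl theorem, these label vectors almost surely equidistribute in $[0,1]^L$ as $a$ ranges over $[0,A]$ and $A\to\infty$. By bounded convergence, the average of $F$ over $a$ tends to the labelled value. Some fixed $a$ therefore loses arbitrarily little. A second round of perceptron replacements finishes the proof. ∎

## Appendix D. Proof of Theorem 2(b)

Powers can be absorbed into gains, so $C_n$ is approached by finite configurations at full power. With probability tending to one, the $L$ workers contain an arbitrarily close copy of any fixed configuration. Activating the best subset of that size gives $LF_L^\star\to C_n$.

**Upper bound for PDG.** Draw all workers from one infinite i.i.d. sequence. Almost surely, (1) holds and $\max_{i\le L}\alpha_i=o(\sqrt L)$. Also, for each nonempty open $\mathcal O\subset\mathcal V$, there is $c_{\mathcal O}>0$ such that
$$\sum_{i\le L:\ U_i\in\mathcal O}\alpha_iU_i\succeq c_{\mathcal O}L\,\mathbf I\quad\text{for large }L.\tag{9}$$
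This follows from the law of large numbers on a countable base of open sets.

Fix such a sequence of workers and arbitrary matrices $X_L$ in (5). Any subsequence has a further subsequence along which the arguments of the sigmoid are
$$\lambda_L\big(\langle U_i,Y\rangle+o(1)\big)$$
uniformly in $i$. Here $\lambda_L\ge0$, $\|Y\|=1$, and $\lambda_L/\log L$ converges in $[0,\infty]$.

Fix $\epsilon>0$. Since $\phi(x)\le x^2$, (3) shows that the workers with $\nu_i\le\epsilon$ have total PSR at most $e^mn\epsilon/m^2$. Call the remaining workers *strong*. There are at most $n/\epsilon$ of them.

*Case 1: $Y$ has a positive eigenvalue, or $\lambda_L=O(\log L)$.* There is a fixed neighborhood $\mathcal O$ of a top eigendirection of $Y$ on which, for large $L$,
$$p_i\ge L^{-1/4}\max_jp_j.$$
If $Y$ has a positive eigenvalue, this holds because $p_i\ge P_{\max}/2$ there. If $\lambda_L=O(\log L)$, it holds because $\log\operatorname{sig}$ is increasing and 1-Lipschitz. By (9), every worker then has $\nu_i\le\alpha_i/(c_{\mathcal O}L^{3/4})$. Eventually no worker is strong.

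*Case 2: $Y\preceq0$ and $\lambda_L/\log L\to\infty$.* A strong worker has $\alpha_ip_i>\epsilon$, and hence $p_i\ge\epsilon/\sqrt L$ for large $L$. The argument of its sigmoid is at least $-O(\log L)$. This forces $\langle U_i,Y\rangle\to0$.

Pass to a subsequence on which the number of strong workers is constant and their directions converge. The limiting directions lie in $\ker Y$, which has dimension at most $n-1$. Their correlations $G_{ij}^\infty$ satisfy $G_{ij}\ge(1-o(1))G_{ij}^\infty$, including when $G_{ij}^\infty=0$.

Delete all other workers and move the strong ones to their limiting directions, keeping their received powers. Each new SINR is at least $1-o(1)$ times the old one. The PSR is uniformly continuous in $\log\mathrm{SINR}$. Hence the strong workers had total PSR at most $C_{n-1}+o(1)$.

Letting $\epsilon\to0$ in both cases gives
$$\limsup_L\ \sup_X\sum_i\mathrm{PSR}_i\le C_{n-1}\quad\text{almost surely.}$$
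The sum never exceeds $C_n$, so the reverse Fatou lemma gives $\limsup LF_L^{\rm PDG}\le C_{n-1}$.

**A good output exists.** Fix a full-power configuration of $k$ workers in $\mathbb C^{n-1}$, with distinct gains and total PSR above $C_{n-1}-\epsilon$. For a unit vector $\mathbf v\in\mathbb C^n$, identify $\mathbf v^\perp$ with $\mathbb C^{n-1}$. Consider the slab
$$\{U:\langle U,\mathbf v\mathbf v^H\rangle<1/L\}.$$

Its measure is asymptotic to $(n-1)/L$. The directions of its workers, projected onto $\mathbf v^\perp$, are uniform and independent of their gains. Consider the event that the slab holds exactly $k$ workers, one in a prescribed small neighborhood of each member of the configuration. By Poisson approximation, its probability tends to a positive constant that does not depend on $\mathbf v$.

Slabs of non-parallel vectors intersect in measure $O(L^{-2})$. For any fixed number of such vectors, these events are therefore asymptotically independent. So, with probability tending to one, some slab holds a set $S$ of $k$ workers with total PSR above $C_{n-1}-2\epsilon$ when only $S$ transmits.

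Call a set *selectable* if some vector $\hat{\mathbf H}\mathbf z$ is positive on it and negative elsewhere. The set $S$ is selectable. Indeed, the $U_j$ span $\mathbb H$, so (2) can realize $X=\mathbf I/L-\mathbf v\mathbf v^H$.

The matrix $\hat{\mathbf H}$ determines $\mathbf G$ as in (7). It also determines the ratios $\alpha_j/\alpha_i=\hat H_{ij}/\hat H_{ji}$. Order the workers by $s_i$, which are distinct by Lemma 4. Choose the best selectable $k$-set for gains normalized to empirical mean one, breaking ties in this order. Let $\mathbf z$ be the first rational vector that selects it, or $\mathbf 0$ if there is no such set.

This makes $\mathbf z$ a permutation equivariant function of $\hat{\mathbf H}$. The empirical mean of the gains tends to one. So for large $L$, and then large $\lambda$, the policy $P_{\max}\operatorname{sig}(\lambda\hat{\mathbf H}\mathbf z)$ has $LF\ge C_{n-1}-3\epsilon$.

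**Three hidden layers approximate $\mathbf z$.** Consider a compact set of vectors $\mathbf x$ with positive first coordinate. We claim that linear combinations of the functions $\operatorname{ELU}(\mathbf w^\top\mathbf x)$ are uniformly dense in the continuous functions on this set.

The vectors $\mathbf w$ with $\mathbf w^\top\mathbf x<0$ throughout the set form a nonempty open convex cone. For these vectors, the ELU equals $e^{\mathbf w^\top\mathbf x}-1$. Scaling $\mathbf w$ gives a nonzero constant in the limit. The exponentials are closed under products and separate points, so the Stone–Weierstrass theorem proves the claim.

Now define
$$x_i^{(1)}=s_i,\qquad \mathbf x_i^{(2)}=\Big(\sum_j\hat H_{ij}s_j^a\Big)_{a=0}^{L-1},\qquad \mathbf x_i^{(3)}=\Big(\sum_j\hat H_{ij}s_j^a\,\big(1,\mathbf x_j^{(2)}\big)\Big)_{a=0}^{2L-1}.$$
Each has first coordinate $s_i>0$. The second and third are shifts of continuous node-wise functions of their predecessors.

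The vector $\mathbf x_i^{(3)}$ contains the first $2L$ moments of the $L$-atom measure $\sum_j\hat H_{ij}\delta_{s_j}$, which determine that measure. One Vandermonde inversion then gives every $\mathbf x_j^{(2)}$. A second gives all of $\hat{\mathbf H}$, in the order of the $s_j$. The total mass $s_i$ identifies worker $i$ in this order. Hence $z_i$ is a Borel function of $\mathbf x_i^{(3)}$.

Approximate this function in probability by a continuous one. Then apply the claim to the three node-wise maps, from last to first, on compact sets of probability close to one. Each linear combination is absorbed into the next weight matrix. A fourth layer applies the final shift and the sigmoid. The objective is bounded and continuous in the powers, so $\liminf LF_L^{\rm PDG}\ge C_{n-1}$. ∎
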